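# A Short Proof of the Equality of Minimum IOS-Gains and Asymptotic Gains for Strictly Causal Linear Systems with Finite Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Karafyllis: for an exponentially Input-to-State Stable, strictly causal linear system, the minimum Input-to-Output Stability (IOS) gain and the minimum Output Asymptotic Gain (OAG) coincide, and periodic inputs determine both. The proof compares a periodic input with the input obtained by reversing the sign of its past, and applies the triangle inequality once. Stability is needed only to show that the IOS-gain is finite. The conclusion therefore holds for every strictly causal linear system with finite IOS-gain.

## 1. Introduction

Input-to-State Stability (ISS), introduced in [7], and Input-to-Output Stability (IOS) (see [9]) describe the effect of a bounded input by means of gains. An IOS-gain bounds the output at all times and is the quantity used in small-gain theorems such as that of [3]. An asymptotic gain (see [8]) bounds the output only as time tends to infinity, so one might expect it to be smaller.

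Karafyllis [4, Theorem 4.3] showed that the best constants in the two bounds are equal for every linear system that is exponentially stable, robust with respect to its input and strictly causal. He also showed that both constants can be found from periodic inputs alone, or from a family of finite-horizon optimal control problems. His framework includes delay equations and PDEs, and assumes neither completeness of the spaces nor continuity of the solutions in time. For scalar convolution systems, the IOS-gain is classically known to be the $L^1$ norm of the impulse response (see [2]). More recently, gains for inputs of a prescribed period were studied in [6] for finite-dimensional systems, and infinite-dimensional systems with finite gain were studied in [1].

The only proof of the general theorem known to us is the one in [4]. It takes a nearly optimal input on a finite interval, appends a long interval of rest, and repeats the result periodically. Exponential stability and an induction show that the state is small at the start of each period. Continuity of the output map then transfers this estimate to the output.

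This paper keeps the idea of repeating a nearly optimal input, but does not estimate the state left by the earlier periods at all. If those periods reduced the output substantially, then reversing their sign would push the output above the IOS-gain, which is impossible. One identity, equation (4.4) below, thus replaces the interval of rest, the choice of its length, the estimates of the residual state and the continuity argument. The identity proves the theorem for every strictly causal linear system with finite gain.

Sign reversal followed by the triangle inequality is a classical device, familiar from the proof of Lévy's inequalities for sums of symmetric random vectors (see [5, Chapter 2]). The contribution here is its use for the comparison of gains. That the gain is finite under the hypotheses of [4] is a standard fact (see [4, Theorem 4.1], and compare [10]). We include its short proof, so that no outside result is used.

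Section 2 recalls the definitions, and Section 3 contains the example that suggests the key inequality. The main results are stated and proved in Section 4, which depends only on Section 2. Section 5 treats inputs of a prescribed period and shows that strict causality cannot be omitted. Section 6 concludes the paper.

**Notation.** The following conventions are used.

* $\Re_+:=[0,+\infty)$, and $[t]$ is the integer part of $t$. All vector spaces are real.

* For a normed space $U$ and $u:\Re_+\to U$, we write $\|u\|_{[0,t]}:=\sup_{0\le s\le t}\|u(s)\|_U$ and $\|u\|_\infty:=\sup_{s\ge0}\|u(s)\|_U$.

* The *shift* of $u$ by $\tau\ge 0$ is $(\delta_\tau u)(t):=u(t+\tau)$. For $\tau>0$, the *$\tau$-periodic extension* of $u$ is $t\mapsto u(t-\tau[t/\tau])$. The *concatenation* of $u$ and $v$ at $\tau>0$ equals $u(t)$ for $t<\tau$ and $v(t-\tau)$ for $t\ge\tau$.

## 2. Notions for Linear Systems

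We use the framework of [4] and list only the axioms that we need. Every linear control system with $U\ne\{0\}$ in the sense of [4, Definitions 2.1 and 2.2] satisfies the following definition.

**Definition 2.1 (Linear Control System):** *A linear control system $\Sigma=(X,Y,M(U),\phi,h)$ consists of normed spaces $X,Y,U$, a continuous linear map $h:X\to Y$, and*

*(i) a vector space $M(U)$ of locally bounded functions $u:\Re_+\to U$, which is closed under shifts, concatenations and periodic extensions and contains an input with $u(0)\neq0$,*

*(ii) a map $\phi:\Re_+\times X\times M(U)\to X$, linear in the pair $(x,u)$, such that for all $t,\tau\ge0$, $x\in X$ and $u,v\in M(U)$:*

* *(identity) $\phi(0,x,u)=x$,*
* *(causality) $\phi(t,x,u)=\phi(t,x,v)$ whenever $u=v$ on $[0,t]$,*
* *(semigroup) $\phi(\tau+t,x,u)=\phi(t,\phi(\tau,x,u),\delta_\tau u)$.*

The output produced from the zero initial state is denoted by
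$$y_u(t):=h(\phi(t,0,u)).$$

**Definition 2.2 (System Properties):** **(a)** *$\Sigma$ is strictly causal if $\phi(t,0,u)=\phi(t,0,v)$ whenever $t>0$ and $u,v\in M(U)$ agree on $[0,t)$.*

**(b)** *$\Sigma$ is Exponentially Stable (ES) if, for some $M,\sigma>0$,*
$$\|\phi(t,x,0)\|_X\le M e^{-\sigma t}\|x\|_X\quad\text{for all } t\ge0,\ x\in X.\tag{2.1}$$

**(c)** *$\Sigma$ is robust with respect to the input if, for some non-decreasing $b:\Re_+\to\Re_+$,*
$$\|\phi(t,0,u)\|_X\le b(t)\|u\|_{[0,t]}\quad\text{for all } t\ge0,\ u\in M(U).\tag{2.2}$$

**(d)** *$\Sigma$ is exponentially ISS (exp-ISS) if, for some $M,\sigma>0$ and $c\ge0$, the estimate $\|\phi(t,x,u)\|_X\le Me^{-\sigma t}\|x\|_X+c\|u\|_{[0,t]}$ holds for all $t,x,u$.*

**Definition 2.3 (Gains):** *With $u$ ranging over $M(U)$, the minimum IOS-gain and the minimum OAG are*
$$\gamma:=\sup\left\{\frac{\|y_u(t)\|_Y}{\|u\|_{[0,t]}}:\ t\ge0,\ \|u\|_{[0,t]}>0\right\},$$
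$$\gamma_{as}:=\sup\left\{\frac{\limsup_{t\to+\infty}\|y_u(t)\|_Y}{\|u\|_\infty}:\ 0<\|u\|_\infty<+\infty\right\}.$$
*Their periodic counterparts are*
$$\gamma^{per}:=\sup\Big\{\sup_{t\ge0}\|y_u(t)\|_Y:\ u\text{ periodic},\ \|u\|_\infty=1\Big\},$$
$$\gamma_{as}^{per}:=\sup\Big\{\limsup_{t\to+\infty}\|y_u(t)\|_Y:\ u\text{ periodic},\ \|u\|_\infty=1\Big\}.$$
*The value of the optimal control problem with horizon $T>0$ is*
$$V(T):=\sup\big\{\|y_u(T)\|_Y:\ \|u\|_{[0,T]}=1\big\}.$$

All these sets are non-empty, because the periodic extensions of an input with $u(0)\ne0$ are bounded and non-zero. The suprema are taken in $[0,+\infty]$.

**Remark 2.4:** If $\gamma<+\infty$, then
$$\|y_u(t)\|_Y\le\gamma\|u\|_{[0,t]}\quad\text{for all } t\ge0,\ u\in M(U).\tag{2.3}$$
(When $\|u\|_{[0,t]}=0$, both sides vanish by causality and linearity.) From (2.3), scaling and $y_u(0)=0$ we get
$$\gamma_{as}^{per}\le\gamma_{as}\le\gamma,\qquad \gamma_{as}^{per}\le\gamma^{per}\le\gamma,\qquad \gamma=\sup_{T>0}V(T).\tag{2.4}$$
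Hence the five quantities are equal as soon as $\gamma_{as}^{per}\ge\gamma$.

## 3. Motivating Example

Consider the single-input single-output system $\dot x=Ax+Bu$, $y=Cx$, with $A$ a Hurwitz matrix and with piecewise continuous inputs. In terms of the impulse response $g(t)=Ce^{At}B$,
$$V(T)=\int_0^T|g(s)|\,ds,\qquad \gamma=\int_0^{+\infty}|g(s)|\,ds,$$
and $V(T)$ is attained by $w(s)=\operatorname{sgn}g(T-s)$. Let $u$ be the $T$-periodic extension of $w$. At the end of each period, the last period contributes exactly $V(T)$ to the output. The earlier periods contribute at most $\int_T^{+\infty}|g(s)|\,ds=\gamma-V(T)$ in absolute value. Therefore
$$y_u(kT+T)\ge 2V(T)-\gamma,\qquad k=1,2,\dots\tag{3.1}$$
The right-hand side tends to $\gamma$ as $T\to+\infty$.

This way of deriving (3.1) fails for general systems with finite gain. Take the system of [1, Example 2.2], namely $\partial_tx(t,\xi)=-\xi x(t,\xi)+\xi u(t,\xi)$, $y=x$, with $X=Y=U=C^0([0,1])$ and the sup norm. Here $\gamma=1$ and $V(T)=1-e^{-T}$. For $u\equiv1$, the first $k$ periods contribute the function $\xi\mapsto e^{-\xi T}(1-e^{-\xi kT})$ to $y_u(kT+T)$. Its norm tends to $1$ as $k\to+\infty$, however large $T$ is (take $\xi=k^{-1/2}$).

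So the contribution of the past need not be small. The next section shows that the analogue of (3.1) holds nevertheless.

## 4. Main Results

The first result requires no stability of the state.

**Theorem 4.1:** *Let $\Sigma$ be a strictly causal linear control system with $\gamma<+\infty$. Then*
$$\gamma=\gamma_{as}=\gamma^{per}=\gamma_{as}^{per}=\sup_{T>0}V(T).\tag{4.1}$$
*Moreover, if $T>0$ and $w\in M(U)$ satisfies $\|w\|_{[0,T]}=1$, then the $T$-periodic extension $u$ of $w$ satisfies*
$$\|y_u(kT+T)\|_Y\ge2\|y_w(T)\|_Y-\gamma,\qquad k=1,2,\dots\tag{4.2}$$

Inequality (4.2) says that an input which comes within $\varepsilon$ of the gain at time $T$ will, when repeated, come within $2\varepsilon$ of the gain at the end of every period.

The second result is the theorem of Karafyllis under its original hypotheses. The equalities (4.1) are exactly assertions (4.6), (4.7) and (4.8) of [4, Theorem 4.3].

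**Theorem 4.2 (Karafyllis [4]):** *Let $\Sigma$ be a strictly causal linear control system which is ES and robust with respect to the input. Then $\Sigma$ is exp-ISS, $\gamma<+\infty$, and (4.1) holds.*

The two proofs follow.

**Proof of Theorem 4.1:** Let $T,w,u$ be as in the statement, and fix an integer $k\ge1$. Reverse the sign of the first $k$ periods of $u$:
$$v(t):=\begin{cases}-u(t),&0\le t<kT,\\ \phantom{-}u(t),&t\ge kT.\end{cases}\tag{4.3}$$
Since $u$ is $T$-periodic, $v$ is the concatenation of $-u$ and $u$ at $kT$. Thus $v\in M(U)$, $\delta_{kT}v=\delta_{kT}u=u$ and $\|v\|_\infty=\|u\|_\infty\le1$.

Put $x:=\phi(kT,0,u)$. Strict causality gives $\phi(kT,0,v)=\phi(kT,0,-u)=-x$. It also gives $y_u(T)=y_w(T)$, because $u=w$ on $[0,T)$. By the semigroup property and linearity,
$$y_u(kT+T)+y_v(kT+T)=h\big(\phi(T,x,u)+\phi(T,-x,u)\big)=2y_u(T)=2y_w(T).\tag{4.4}$$
Since $\|y_v(kT+T)\|_Y\le\gamma$ by (2.3), the triangle inequality yields (4.2).

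The input $u$ is periodic with $\|u\|_\infty\le1$, so $\limsup_{t\to+\infty}\|y_u(t)\|_Y\le\gamma_{as}^{per}$ (by scaling if $u\ne0$, and trivially if $u=0$). Letting $k\to+\infty$ in (4.2), we obtain
$$\gamma_{as}^{per}\ge2\|y_w(T)\|_Y-\gamma.$$
The supremum of $\|y_w(T)\|_Y$ over all such $T$ and $w$ is the finite number $\gamma$. Hence $\gamma_{as}^{per}\ge2\gamma-\gamma=\gamma$, and (4.1) follows from (2.4). ◁

**Proof of Theorem 4.2:** Choose $\tau>0$ with $Me^{-\sigma\tau}\le1/2$. We claim that
$$\|\phi(t,0,u)\|_X\le2b(\tau)\|u\|_{[0,t]}\quad\text{for all } t\ge0,\ u\in M(U).\tag{4.5}$$
For $t\in[0,\tau]$ this follows from (2.2). If it holds at $t$, then it holds at $t+\tau$, because in
$$\phi(t+\tau,0,u)=\phi(\tau,\phi(t,0,u),0)+\phi(\tau,0,\delta_tu)$$
each term on the right has norm at most $b(\tau)\|u\|_{[0,t+\tau]}$, by (2.1) and (2.2) respectively. This proves (4.5).

Adding (2.1) and (4.5) shows that $\Sigma$ is exp-ISS. Also, (4.5) gives $\gamma\le2\|h\|\,b(\tau)<+\infty$, so Theorem 4.1 applies. ◁

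## 5. An Application and a Counterexample

*5.1. Inputs of a Prescribed Period*

Let $\Sigma$ satisfy the hypotheses of Theorem 4.1. Define $\gamma_T$ in the same way as $\gamma_{as}^{per}$, but using only $T$-periodic inputs. (A related gain, for zero-mean inputs of finite-dimensional systems, is computed in [6].) Letting $k\to+\infty$ in (4.2) and taking the supremum over $w$ with $T$ fixed, we get
$$0\le\gamma-\gamma_T\le2\big(\gamma-V(T)\big).\tag{5.1}$$

The function $V$ is non-decreasing. Indeed, if $v$ is the concatenation of $0$ and $w$ at $r>0$, then $\|v\|_{[0,r+T]}=\|w\|_{[0,T]}$, while strict causality and the semigroup property give $y_v(r+T)=y_w(T)$. Hence $V(T)\to\gamma$, and so $\gamma_T\to\gamma$, as $T\to+\infty$. Any sequence of periods tending to infinity therefore suffices for the computation of $\gamma$.

The factor $2$ in (5.1) cannot be lowered. For $a>0$, the system $\ddot y+2a\dot y+(a^2+1)y=u$ has impulse response $g(t)=e^{-at}\sin t$, which satisfies $g(t+\pi)=-qg(t)$ with $q=e^{-a\pi}$. Thus $\gamma=V(\pi)/(1-q)$. The steady-state response to a $\pi$-periodic input is $(1+q)^{-1}\int_0^\pi g(s)u(t-s)\,ds$, so $\gamma_\pi=V(\pi)/(1+q)$. Consequently,
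$$\frac{\gamma-\gamma_\pi}{\gamma-V(\pi)}=\frac{2}{1+q}\longrightarrow2\quad\text{as }a\to+\infty.$$

*5.2. Strict Causality Cannot Be Omitted*

Let $X=Y=U=\Re$ and $h(x)=x$, let $M(U)$ consist of all locally bounded functions, and set
$$\phi(t,x,u):=e^{-t}\big(x-u(0)\big)+u(t).$$
Linearity, the identity property and causality are evident. The semigroup property follows from $\phi(\tau,x,u)-u(\tau)=e^{-\tau}(x-u(0))$. The system is ES and satisfies (2.2) with $b\equiv2$, but it is not strictly causal. Since $y_u(t)=u(t)-e^{-t}u(0)$, we have
$$\gamma_{as}=1<2=\sup_{t>0}\,(1+e^{-t})=\gamma.$$

## 6. Concluding Remarks

For a strictly causal linear system with finite gain, the equality of the minimum IOS-gain and the minimum OAG follows from the freedom to reverse the sign of the past input. Exponential stability, robustness and continuity of the output map are used only to make the gain finite. The identity (4.4) depends on superposition, so the argument does not address the nonlinear problem posed in [4].
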